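# A square-root law at the edge of chaos: matrix–vector lower bounds for compressed sensing with deep random generative priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of depth $L$ and width $d$, with Gaussian weights and a monotone Lipschitz activation, maps a $k$-dimensional latent vector to a signal, of which $n$ linear measurements are taken. We work in the proportional limit, with $k/d$ small. At low noise, slightly more than $k$ Gaussian measurements determine the latent vector. We show that at large depth the state-evolution threshold of multi-layer approximate message passing is of order $k$ in the ordered phase of the network, $\sqrt{kd}$ at the edge of chaos, and $d$ in the chaotic phase. In the critical case we find the constant, and for ReLU the whole crossover in $L$. We then prove unconditional lower bounds for algorithms that read the weights through $o(d)$ matrix–vector products, with unlimited computation. To recover the latent vector, they need order $\min(kL,\sqrt{kd})$ measurements for ReLU without biases, and order $d$ for deep chaotic networks. This holds at every positive noise level, and for every sensing matrix of bounded norm that is independent of the network, including spatially coupled ones.

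---

A signal with $k$ nonzero entries out of $d$ can be reconstructed efficiently from $O(k\log(d/k))$ Gaussian measurements. If its entries are i.i.d., spatial coupling brings this down to $k+o(d)$ (Krzakala et al., 2012; Donoho et al., 2013). Chapter 10 of Aubin (2020), based on Aubin et al. (2020), replaces sparsity by a random multi-layer network with a $k$-dimensional input. It locates the threshold $\alpha_{\rm alg}$ of approximate message passing (AMP) numerically for a few layers, and finds a thin hard phase that shrinks with depth. It concludes that generative priors are algorithmically preferable to sparse ones. We determine how far this conclusion extends as the depth grows.

**Previous results.** Multi-layer AMP is due to Manoel et al. (2017), and Gerbelot and Berthier (2021) prove state evolution for such iterations. For ReLU networks, $O(kL\log d)$ measurements suffice if computation is ignored (Bora et al., 2017). Guarantees for gradient methods on random networks require $k\,{\rm poly}(L)$ measurements up to logarithms (Hand and Voroninski, 2018; Cocola, 2022). The lower bounds of Liu and Scarlett (2019) and Kamath et al. (2019) are information-theoretic and use specially built networks. Matzberger and Prochno (2026) show that depth amplifies noise when a random ReLU network is inverted from its full output. The order-to-chaos transition is studied in Poole et al. (2016), Schoenholz et al. (2017) and Hayou et al. (2019).

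In models with one random matrix, AMP is optimal among first-order methods with a bounded number of iterations (Celentano et al., 2020; Montanari and Wu, 2022). Fu et al. (2026) prove optimality among low-degree polynomials in matrix estimation. Our query bound uses the Gaussian conditioning of Bolthausen (2014) and Bayati and Montanari (2011). It orthogonalizes queries as in Montanari and Wu (2022), and truncates a likelihood in the spirit of Simchowitz et al. (2018).

**Summary of results.** Let $\rho=k/d$ and $\alpha=n/d$.

1. At constant width and large depth, $\alpha_{\rm alg}$ is of order $\rho$, $\sqrt\rho$ or $1$, according to the phase of the network. The exponent $1/2$ does not depend on the activation. It comes from an approximate conservation law along the layers (Theorem 1).
2. With geometrically expanding ReLU layers, as in the thesis, $\alpha_{\rm alg}$ exceeds an absolute constant at large depth, however small $\rho$ is (Theorem 1).
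3. For algorithms limited to $o(d)$ matrix–vector products, no sensing matrix independent of the network gains more than a constant factor over these orders (Theorem 2 and Corollary 3).

## 1. Main technical results

### 1.1 Model and studied regime

Let $x^0=z\sim\mathcal N(0,I_k)$ and
$$x^l=\sigma\big(W^lx^{l-1}/\sqrt{k_{l-1}}+b^l\big)\in\mathbb R^{k_l},\qquad 1\le l\le L,$$
where $k_0=k$ and $k_L=d$. The weights are i.i.d. $\mathcal N(0,1)$. The biases are i.i.d. $\mathcal N(0,v_b)$, and $v_b=0$ is allowed. We let $d\to\infty$ with $L$ fixed, $k_l/d\to\rho_l>0$ and $n/d\to\alpha>0$. Limits in $L$ and $\rho=\rho_0$ are taken afterwards. *Constant width* means $k_1=\dots=k_L=d$.

Let $g\sim\mathcal N(0,1)$ and $b\sim\mathcal N(0,v_b)$ be independent. We always assume:

**(H)** The activation $\sigma$ is nondecreasing, Lipschitz and not affine. Its slope is bounded below by a positive constant on some interval, and $\mathbb E\,\sigma(g+b)^2=1$.

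The last condition keeps the signal variance constant across layers. Put
$$\chi=\mathbb E\,\sigma'(g+b)^2,\qquad \lambda=\mathbb E\,\sigma'(g+b)^4 .$$
The network is *ordered* if $\chi<1$, *critical* if $\chi=1$, and *chaotic* if $\chi>1$. After normalization, ReLU is critical without biases and ordered with them, and tanh without biases is chaotic.

Fix $\Delta>0$, and let $\xi$ be a standard Gaussian vector. We consider three sensing schemes, each chosen independently of the network, of $z$ and of $\xi$.

- **(S1)** $y=Ax^L+\sqrt\Delta\,\xi$, where $A$ is any $n\times d$ matrix with operator norm $\|A\|\le1$, known in full.
- **(S2)** $y$ is any known $n$-bit function of $x^L+\sqrt\Delta\,\xi$.
- **(S3)** $y=Ax^L+\sqrt\Delta\,\xi$, where $A$ has i.i.d. $\mathcal N(0,1/d)$ entries.

A *$T$-query algorithm* receives $y$ and the biases. It adaptively asks for at most $T$ products of the form $W^l\mathbf u$ or $(W^l)^\top\mathbf w$, and outputs $\hat z\ne0$. In (S3) it also accesses $A$ only through such queries. It may be randomized, and its computation is unrestricted. Gradient descent on the latent vector, Langevin dynamics and AMP use $O(L)$ queries per iteration.

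### 1.2 State evolution and algorithmic threshold

For $v\in(0,1]$ and $s\ge0$, take independent $\omega\sim\mathcal N(0,1-v)$ and $\zeta,N\sim\mathcal N(0,1)$. Put $x=\sigma(\omega+\sqrt v\,\zeta+b)$ and $Y=\sqrt s\,x+N$, and define
$$M(v,s)=\mathbb E\,{\rm Var}(x\mid b,\omega,Y),\qquad J(v,s)=v^{-1}\,\mathbb E\big[\mathbb E[\zeta\mid b,\omega,Y]^2\big].$$
A *chain of length $\ell$* is a solution, with $0<v_l<1$ and $0<s_l<\infty$, of
$$v_0=\frac1{1+s_0},\qquad v_l=M(v_{l-1},s_l),\qquad \rho_{l-1}s_{l-1}=\rho_l\,J(v_{l-1},s_l)\qquad(1\le l\le\ell).\tag{1}$$
Write $u_l=\rho_ls_lv_l$, and call $u_\ell$ the *rate* of the chain.

Chains of length $L$ and rate $\alpha$ are the fixed points with positive error of the noiseless state evolution in Aubin (2020, Chap. 10), where $q_l=1-v_l$ and $\hat q_l=s_l$. That iteration is monotone, so such fixed points are what stops it from reaching zero error. The algorithmic threshold is therefore
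$$\alpha_{\rm alg}(\rho,L)=\sup\{\text{rates of chains of length }L\}.$$

Define
$$f(v)=M(v,0),\qquad a(v)=1-f(v)/v,\qquad r(v)=v\,a'(v),$$
and let $f^j$ be the $j$-th iterate of $f$. For a critical network, put $\nu=\lim_{v\to0}r(v)/a(v)$ when this limit exists. If $\sigma'$ is Lipschitz, then $\nu=1$. For ReLU, $f'(v)=1-\arccos(1-v)/\pi$, so $\nu=1/2$, and $\lambda=2$.

### 1.3 Statements

**Theorem 1 (algorithmic threshold).** There are $c,C,\rho_*>0$, depending only on $\sigma$ and $v_b$, such that the following hold. In (a)–(c) the width is constant and $\rho\le\rho_*$.

(a) If $\chi<1$, then $\rho\le\alpha_{\rm alg}\le C\rho$ for all $L$.

(b) If $\chi=1$, then $\alpha_{\rm alg}$ is nondecreasing in $L$, and $\alpha_{\rm alg}(\rho,\infty)\sim\sqrt{2\Gamma\rho/\lambda}$ as $\rho\to0$, where
$$\Gamma=\lim_{j\to\infty}\ \sup_{0<v<1}\frac{(1-v)\big(f^j(v)-f^{j+1}(v)\big)}{v\,(f^j)'(v)}\in(0,\infty).$$
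If moreover $\nu$ exists and is positive, then as $\rho\to0$ and $L\to\infty$ at any relative speed,
$$\alpha_{\rm alg}(\rho,L)\sim\sqrt{2\Gamma\rho/\lambda}\;\tanh\!\big(\nu L\sqrt{\lambda\Gamma\rho/2}\big).\tag{2}$$

(c) If $\chi>1$, then $c\min(1,\rho e^{cL})\le\alpha_{\rm alg}\le1$.

(d) If $\chi=1$ and $\rho_l=\beta^l\rho$ for $l<L$, with $\beta>1$ and $\rho>0$ fixed, then $\liminf_{L\to\infty}\alpha_{\rm alg}\ge c$.

For ReLU, (2) reads $\alpha_{\rm alg}\sim\sqrt{\Gamma\rho}\,\tanh(L\sqrt{\Gamma\rho}/2)$. A truncated series, which no proof uses, suggests $\Gamma\approx0.14$. The growth is then about $0.07k$ measurements per layer, which is hard to see with few layers.

**Theorem 2 (query lower bound).** There is $C_0$, depending only on $\sigma$ and $v_b$, such that the following holds for arbitrary widths and $L\ge2$. Suppose there is

- a chain of length $L-1$ and rate larger than $C_0\alpha$, in (S1) and (S2);
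- a chain of length $L$ and rate larger than $\alpha$, in (S3).

Let $v_0$ be its first entry. Then for all $\Delta,\varepsilon>0$ there is $\delta>0$ such that, uniformly over sensing schemes of the given type and over $\delta d$-query algorithms,
$$\mathbb P\big(\cos^2(\hat z,z)>1-v_0+\varepsilon\big)\to0 .$$

In particular, in (S3) no such algorithm recovers $z$ below $\alpha_{\rm alg}$.

**Corollary 3 (every sensing matrix).** Let the width be constant, $\rho\le\rho_*$, $L\ge2$ and $0<\varepsilon<1$. Suppose that, for a small $c=c(\sigma,v_b)$, either
$$\chi=1,\quad \nu>0,\quad\alpha\le c\,\varepsilon\min(\rho L,\sqrt\rho),\qquad\text{or}\qquad\chi>1,\quad\alpha\le c\,\varepsilon\min(1,\rho e^{cL}).$$
Then for every $\Delta>0$ there is $\delta>0$ such that, in (S1) and (S2), every $\delta d$-query algorithm has $\cos^2(\hat z,z)\le\varepsilon$ with probability tending to one.

The bounds also apply to the phase retrieval data $|Ax^L+\sqrt\Delta\,\xi|$, which are a function of $y$.

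## 2. Information theoretical analysis

We first check that the obstruction is not statistical. The next statement is a noise-robust form of the counting argument in the thesis.

**Proposition 4.** There is $p=p(\sigma,v_b)>0$ with the following property. Consider (S3) at constant width with $\rho<\min(\alpha,p)$. For every $L$ and $\varepsilon>0$, and for $\Delta$ small enough, the least-squares estimator over $\{|z'|\le2\sqrt k\}$ satisfies $|\hat z-z|\le\varepsilon\sqrt k$ with probability tending to one.

*Proof.* Constants here may depend on everything except $d$, $\Delta$ and the mesh $\eta$ below. By (H) there is an interval $I$ such that $|\sigma(t')-\sigma(t)|\ge c\min(1,|t'-t|)$ for all $t\in I$ and $t'\in\mathbb R$. Let $3p=\mathbb P(g+b\in I)$, and let $F$ map a latent vector to its noiseless measurements. With probability tending to one, $|z|\le2\sqrt k$, the map $F$ is $C$-Lipschitz, and every layer has at least $2pd$ pre-activations of $z$ in $I$. Call this event $\mathcal G$.

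Fix $\rho<p_1<p_2<\min(\alpha,p)$. Condition on $z$ and fix $z'$. Let $\delta_l\sqrt{k_l}$ be the distance between their images at layer $l$. Their pre-activations at layer $l$ differ by $\delta_{l-1}\gamma^l$, and $F(z')-F(z)=\delta_L\gamma^{L+1}$, where the $\gamma^l$ are independent standard Gaussian vectors.

Let $R_l$ be the minimum of $1$ and the $\lceil p_2d\rceil$-th smallest modulus of an entry of $\gamma^l$. Then $\mathbb P(R_l\le t)\le C^dt^{p_2d}$, so $\mathbb E R_l^{-p_1d}\le C^d$. On $\mathcal G$ we have $\delta_l\ge cR_l\min(1,\delta_{l-1})$ and $|F(z')-F(z)|\ge cR_{L+1}\delta_L\sqrt d$. So if $\delta_0\ge\varepsilon/2$, Markov's inequality gives, for $t>0$,
$$\mathbb P\big(\mathcal G,\ |F(z')-F(z)|\le t\sqrt d\big)\le(Ct)^{p_1d}.$$

Take an $\eta\sqrt k$-net of the ball with at most $(C/\eta)^k$ points, and let $\Delta\le\eta^2$. Since $|F(\hat z)-F(z)|\le2\sqrt\Delta\,|\xi|$, with probability tending to one the net point $z'$ nearest to $\hat z$ has $|F(z')-F(z)|\le C\eta\sqrt d$. As $p_1>\rho$, for small $\eta\le\varepsilon/2$ a union bound excludes $|z'-z|\ge\varepsilon\sqrt k/2$. ∎

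## 3. The algorithmic threshold at large depth

In this section constants depend only on $\sigma$ and $v_b$, unless stated otherwise.

### 3.1 A single layer

The Hermite expansion of $\sigma$ gives $f(v)=1-\kappa(1-v)$, where $\kappa(q)=\sum_j\kappa_jq^j$ has nonnegative coefficients, $\kappa(1)=1$ and $\kappa'(1)=\chi$. By (H), $\kappa_1>0$ and $\kappa_j>0$ for some $j\ge2$. Since $f(v)/v=\int_0^1\kappa'(1-vt)\,dt$, the function $a$ is increasing and concave, with $a(0+)=1-\chi$. Moreover $r=f/v-f'$ is positive on $(0,1]$ with $r(0+)=0$, and
$$\kappa_1\le f'=1-a-r\le\chi,\qquad v^2a'(v)=f-vf'\ \text{ is nondecreasing}.\tag{3}$$
By dominated convergence, $M$ and $J$ are continuous on $(0,1)\times[0,\infty)$.

**Lemma 5.** $M$ is nondecreasing in $v$ and nonincreasing in $s$. $J$ is nonincreasing in $v$ and strictly increasing in $s$.

*Proof.* Write $\omega=B_{1-v}$ and $\omega+\sqrt v\,\zeta=B_1$ for a Brownian motion $B$. Data processing gives the claims on $M$, and shows that $J$ is nondecreasing in $s$.

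Given $(B_1,b,Y)$, the process $(B_1-B_q)/(1-q)$ is a martingale. Its conditional expectation given $(b,Y,B_{\le q})$ is therefore a martingale too. The second moment of the latter is $J(1-q,s)$, which is thus nondecreasing in $q$.

Suppose $J(v,s)=J(v,s')$ with $s<s'$, and realize $Y_s$ as a noisier copy of $Y_{s'}$. The two posterior means of $\zeta$ then agree almost surely. The pair $(Y_s,Y_{s'})$ has a positive density given $(b,\omega)$, so both means vanish. This forces $\mathbb E[\zeta x]=0$, which is false for a nonconstant monotone $\sigma$. ∎

In the next lemma, the error in (5) is small relative to $r(v)$, however small $r(v)$ is.

**Lemma 6.** There is $t_0>0$ such that, uniformly over $v\in(0,1)$ and $0<t:=sv\le t_0$,
$$M/v=1-a(v)-\lambda(v)\,t+O(t^2),\tag{4}$$
$$M/v-J/s=r(v)\,(1+O(t)).\tag{5}$$
Here $\kappa_1^2\le\lambda(v)\le C$, and $\lambda(v)\to\lambda$ as $v\to0$.

*Proof.* Condition on $(b,\omega)$. Then $X=(x-\mathbb Ex)/\sqrt v$ is a centred, $C$-Lipschitz function of $\zeta$, and we may take $Y=\sqrt t\,X+N$. Write $X=\mu\zeta+R$ with $\mathbb E[R\zeta]=0$, and put $m^2=\mathbb EX^2$. Gaussian integration by parts gives $\mu=\mathbb E[\sigma'\mid b,\omega]$. Averaged over $(b,\omega)$, the quantities $m^2$, $\mu^2$ and $\mathbb ER^2$ therefore become $f/v$, $f'$ and $r$.

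For $F\in\{\zeta,X\}$, let $\tilde F=F-\sqrt t\,\mathbb E[FX]\,Y/(1+tm^2)$ be the residual of linear regression on $Y$. Then
$$\mathbb E\big[\mathbb E[F|Y]^2\big]=\frac{t\,\mathbb E[FX]^2}{1+tm^2}+\mathbb E\big[\mathbb E[\tilde F|Y]^2\big].$$
By Jensen's inequality, the density of $Y$ is at least $e^{-tm^2/2}$ times the standard Gaussian density. Parseval's identity for the Hermite polynomials applies for small $t$, because $X$ is subgaussian. It gives
$$\mathbb E\big[\mathbb E[\tilde F|Y]^2\big]\le e^{tm^2/2}\sum_{j\ge0}\frac{\mathbb E[\tilde F\,{\rm He}_j(Y)]^2}{j!}.$$
From $\mathbb E[{\rm He}_j(Y)|\zeta]=(\sqrt tX)^j$ and $y\,{\rm He}_j={\rm He}_{j+1}+j\,{\rm He}_{j-1}$ we get
$$\mathbb E[\tilde F\,{\rm He}_j(Y)]=t^{j/2}\Big\{\mathbb E[FX^j]-\frac{\mathbb E[FX]}{1+tm^2}\big(t\,\mathbb EX^{j+1}+j\,\mathbb EX^{j-1}\big)\Big\}.$$

The braces vanish for $j=0,1$. They vanish for all $j$ if $X$ is replaced everywhere by $\mu\zeta$, since $\tilde F$ is then independent of $Y$. Because $|X|+|\mu\zeta|\le C(1+|\zeta|)$, Cauchy–Schwarz shows that this replacement changes them by at most $(C\sqrt j)^j(\mathbb ER^2)^{1/2}$. Hence the sum is $O(t^2\,\mathbb ER^2)$, and
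$$\mathbb E\,{\rm Var}(X|Y)=\frac{m^2}{1+tm^2}+O(t^2\,\mathbb ER^2),\qquad \frac1t\,\mathbb E\big[\mathbb E[\zeta|Y]^2\big]=\frac{\mu^2}{1+tm^2}+O(t\,\mathbb ER^2).$$
Averaging over $(b,\omega)$ gives (4) and (5), with $\lambda(v)=\mathbb E\,m^4\ge(f/v)^2$. As $v\to0$, both $r(v)$ and $\mathbb E(\sigma'-\mu)^2=\chi-f'(v)$ tend to zero. Since $\sigma'$, $\mu$ and $m$ are bounded, $\lambda(v)\to\lambda$. ∎

### 3.2 Chains as trajectories

Every chain starts from $u_0=\rho(1-v_0)$. Put $v=v_{l-1}$, $t=s_lv$ and $\bar u=u_{l-1}/\rho_l$. With $M$ and $J$ evaluated at $(v,s_l)$, equations (1) become
$$\bar u=t\cdot J/s_l,\qquad u_l/\rho_l=t\cdot M/v,\qquad v_l=M.$$
By Lemma 5 the first equation has at most one solution $s_l$. So a chain is determined by $v_0$.

By Lemma 6, $J/s_l=f'+O(t)$. Hence there is $u_*>0$ such that, for $\bar u\le u_*$, the solution exists, is continuous in $(v,\bar u)$, and has $t=(\bar u/f')(1+O(\bar u))$. After decreasing $u_*$ we obtain
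$$\frac{u_l}{u_{l-1}}=1+\frac r{f'}\big(1+O(\bar u)\big)\ \ge\ 1+cr,\tag{6}$$
$$\frac{v_l}{v}=1-a-\frac{\lambda(v)\bar u}{f'}+O(\bar u^2)\ \in\ \big[\kappa_1/2,\ 1-a-c\bar u\big].\tag{7}$$
At constant width, $\bar u=u_{l-1}$.

### 3.3 Ordered and chaotic networks

*Proof of Theorem 1(a).* We have $v_{l+1}\le\chi v_l$. By concavity of $a$,
$$(1-\chi)\,r(v_l)\le a(v_l)-a(\chi v_l)\le a(v_l)-a(v_{l+1}).$$
Thus $\sum_lr(v_l)\le C$. For small $\rho$, (6) gives by induction $u_0\le u_l\le C\rho\le u_*$ for every $v_0$. Letting $v_0\to0$ gives the lower bound. ∎

*Proof of Theorem 1(c).* The estimator $Y/\sqrt s$ shows that $sM\le1$, so $\alpha_{\rm alg}\le1$.

Since $a(0+)<0$, we can decrease $u_*$ and choose $v_*\in(0,1/2)$ so that $v_l\ge v_{l-1}$ whenever $v_{l-1}\le v_*$ and $u_{l-1}\le u_*$. By (7), a trajectory with $v_0\ge1/2$ keeps $v_l\ge\kappa_1v_*/2$ as long as $u_{l-1}\le u_*$. During this time $e^c\le u_l/u_{l-1}\le C$.

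Now let $1-v_0$ increase from $0$ to $\varepsilon\le1/2$. By continuity, either $u_L$ reaches $u_*$, or it ends at a value at least $\varepsilon\rho e^{cL}$. So there is a chain of length $L$ with
$$1-v_0\le\varepsilon,\qquad u_L\ge c\,\varepsilon\min(1,\rho e^{cL}).\tag{8}$$
Taking $\varepsilon=1/2$ finishes the proof. ∎

### 3.4 Critical networks

Here $0<r\le a$ by concavity, and $v_l\le f^l(1)\to0$. Put $w=a(v)+\lambda\bar u$, so that $1/f'=1+O(w)$. By (3) and (7), on the interval $[v_l,v]$ the derivative of $a$ lies between $a'(v)$ and $a'(v)(v/v_l)^2=a'(v)(1+O(w))$. Equations (6) and (7) therefore give
$$\frac{u_l}{u_{l-1}}=1+r\,(1+O(w)),\qquad a(v)-a(v_l)=r\,\big(a+\lambda(v)\bar u\big)(1+O(w))\ \ge\ c\,rw.\tag{9}$$
In particular, the sum of $rw$ over all steps after layer $j$ is at most $Ca(v_j)$.

*Proof of Theorem 1(b).*

**A conserved quantity.** Define
$$H_l=a(v_l)\,u_l+\tfrac\lambda2u_l^2 .$$
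Write $u=u_{l-1}$, so that $H_{l-1}\asymp uw$. By (9),
$$H_l-H_{l-1}=w\,(u_l-u)+\tfrac\lambda2(u_l-u)^2-\big(a(v)-a(v_l)\big)u_l=\big(\lambda-\lambda(v)\big)u^2r+O(urw^2).$$
Using (6) for the first term, we get
$$|H_l-H_{l-1}|\le C\,|\lambda-\lambda(v)|\,(u_l^2-u_{l-1}^2)+C\,rw\,H_{l-1}.$$
Let $\eta_j=a(f^j(1))+\sup_{v\le f^j(1)}|\lambda(v)-\lambda|$, which tends to zero. Since $u_l^2\le2H_l/\lambda$, summing gives $|H_l-H_j|\le C\eta_j\max_{j\le i\le l}H_i$. So there is a constant $j_0$ such that
$$H_l=H_j\,(1+O(\eta_j))\in[H_j/2,\,2H_j]\qquad(l\ge j\ge j_0),\tag{10}$$
provided the preceding $u_i$ are at most $u_*$.

By (6), $u_l\le C\rho$ for $l\le j_0$. By induction, (10) then gives $u_l\le C\sqrt\rho\le u_*$ for all $l$ when $\rho$ is small. Thus every $v_0\in(0,1)$ generates an infinite trajectory, along which $u_l$ increases. This shows that $\alpha_{\rm alg}$ is nondecreasing in $L$.

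**Its value.** Fix $j$ and let $\rho\to0$. By (6) and (7), $H_j/\rho\to h_j(v_0)$ uniformly in $v_0$, where
$$h_j(v)=(1-v)\,a(f^j(v))\prod_{i<j}\Big(1+\frac r{f'}\Big)(f^i(v)).$$
Since $1+r/f'=f/(vf')$, this is the function in the definition of $\Gamma$. It is positive and bounded. By (10), $h_l=h_j(1+O(\eta_j))$, so $h_j$ converges uniformly to a positive function $h$ with supremum $\Gamma$. Therefore, uniformly in $v_0$, as $\rho\to0$ and $l\to\infty$,
$$H_l=\rho\,\big(h(v_0)+o(1)\big).\tag{11}$$
At fixed $\rho$, the term $a(v_l)u_l$ tends to zero uniformly as $l\to\infty$. So (11) gives $\alpha_{\rm alg}(\rho,\infty)^2\sim2\Gamma\rho/\lambda$.

**The crossover.** Assume $\nu>0$, and write $h=h(v_0)$. By (9) and (11), in the same limit,
$$u_{l+1}-u_l=(\nu+o(1))\,a(v_l)u_l=\nu\big(\rho h-\tfrac\lambda2u_l^2\big)+o(\rho).$$
The function $U(l)=\sqrt{2\rho h/\lambda}\,\tanh(\nu l\sqrt{\lambda\rho h/2})$ satisfies this recursion with error $O(\rho^{3/2})$. The map $u\mapsto u-\nu\lambda u^2/2$ is $1$-Lipschitz on $[0,C\sqrt\rho]$, and both $u_j$ and $U(j)$ are $O(\rho)$ for fixed $j$. Hence $u_L=U(L)+o(\rho L)$ uniformly in $v_0$.

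Since $U$ increases with $h$, this proves (2) for $L\le K/\sqrt\rho$, for any fixed $K$. For larger $L$, the threshold lies between its values at depths $\lfloor K/\sqrt\rho\rfloor$ and $\infty$. Letting $K\to\infty$ finishes the proof. ∎

We also record a non-asymptotic form. If $\nu>0$, then $r\ge ca$ on $(0,1)$. Take $v_0=1-\varepsilon$ with $\varepsilon\le1/2$. Then $H_l\ge c\varepsilon\rho$ for $l\le j_0$ by (6) and (7), and for all $l$ by (10). Also $u_{l+1}-u_l\ge c\,(H_l-\lambda u_l^2/2)$. So $u_l$ gains at least $c\varepsilon\rho$ per layer until it reaches $c\sqrt{\varepsilon\rho}$, and
$$1-v_0=\varepsilon,\qquad u_L\ge c\,\varepsilon\min(\rho L,\sqrt\rho).\tag{12}$$

*Proof of Theorem 1(d).* Constants other than $u_*$ may now depend on $\beta$. Put $q=1-v_0$ and consider the layers $l<L$. By (6), $u_l/u_{l-1}\le1+Ca(f^{l-1}(1))$, which tends to $1$. By induction, $\bar u\le Cq\beta^{-l/2}\le u_*$ at step $l$, provided $q$ is at most a small constant $q_*\le1/2$.

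By (9) and $r\le a$, each step changes $\log(a(v_l)u_l)$ by $O(rw+\bar u)$. These terms have a bounded sum. So for $q=q_*$,
$$u_{L-1}\ge c\rho q_*/a(f^{L-1}(1))\to\infty\qquad(L\to\infty).$$
On the other hand, $u_{L-1}\to0$ as $q\to0$. For large $L$ we can therefore choose $q$ with $u_{L-1}=u_*$. The last layer has $\rho_L=1$, so (6) gives $u_L\ge u_*$. ∎

## 4. The lower bound for matrix–vector algorithms

### 4.1 Two auxiliary inference problems

Throughout, $P$ is a random orthogonal projection and the dimension is large.

**Lemma 7.** Let $(F_i,O_i)_{i\le N}$ be i.i.d., with $F_i$ of subgaussian norm at most $K$. Let $P$ have rank at most $\delta N$ and be conditionally independent of $F$ given $O$. For $\varepsilon>0$ and small $\delta$, with probability at least $1-e^{-cN}$,
$$|PF|\le\sqrt N\,\big(\|\mathbb E[F_1|O_1]\|_{L^2}+\varepsilon\big).$$
Both $\delta$ and $c$ depend only on $K$ and $\varepsilon$.

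*Proof.* Clip the entries of $F$ at a large constant to get $F'$ with $\|F_1-F_1'\|_{L^2}\le\varepsilon/10$. Each of the following bounds fails with exponentially small probability.

- By Bernstein's inequality, $|F-F'|\le\varepsilon\sqrt N/5$.
- By Hoeffding's inequality, $|\mathbb E[F'|O]|\le\sqrt N(\|\mathbb E[F_1|O_1]\|_{L^2}+2\varepsilon/5)$.
- Given $O$ and $P$, the entries of $F'-\mathbb E[F'|O]$ are independent, centred and bounded. Hoeffding's inequality on a $\frac12$-net of the unit sphere in the range of $P$, of size at most $5^{\delta N}$, bounds its projection by $2\varepsilon\sqrt N/5$.

Adding the three bounds proves the lemma. ∎

The next lemma says that $n$ measurements reveal only $O(n)$ of the squared norm of the last pre-activation. The constant does not depend on the matrix or on the precision.

**Lemma 8.** Let $v\in(0,1]$, and let $b,\omega,\zeta\in\mathbb R^d$ have i.i.d. entries as in Section 1.2. Let $y$ be obtained from $\sigma(\omega+\sqrt v\,\zeta+b)$ by (S1) or (S2). Let $P$ have rank at most $n$ and be a function of $(b,\omega,y)$ and independent randomness. Then
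$$\mathbb P\big(|P\zeta|^2>C_0n\big)\le e^{-cd}.$$
Here $C_0$ depends only on $\sigma$ and $v_b$, while $c$ may also depend on $\alpha$ and $\Delta$.

*Proof.* In (S2), for each fixed value of $y$ the projection is independent of $\zeta$. A union bound over the $2^n$ values and a chi-square tail bound suffice.

For (S1) we use Theorem 1.1 of Rudelson and Vershynin (2015). It states that if a vector has independent entries with densities at most $K$, then its orthogonal projection on any $n$-dimensional subspace has density at most $(CK)^n$.

Let $X_i$ be the centred and rescaled output, as in Lemma 6. Given $(b,\omega)$, the data are equivalent to $AX+\sqrt{\Delta/v}\,\xi$. Lowering the noise only helps, so we may assume $y=AX+\sqrt\Delta\,\xi$. The idea is to treat some entries of $X$ as noise that hides the others.

**Uniform components.** Let the slope of $\sigma$ be bounded below on $[t_1-2h,t_1+2h]$, with $h\le1$. For a large constant $K$, the event $|b_i+\omega_i-t_1|\le h+K\sqrt v$ has probability at least
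$$\mathbb P(|g+b-t_1|\le h)-\mathbb P(|\zeta_1|>K)\ge c .$$
On this event, $X_i$ has slope between $c$ and $C$ in $\zeta_i$ on an interval of length $h$ inside $[-K-1,K+1]$. Its conditional law thus dominates a constant multiple of the uniform law on an interval of constant length.

We can therefore mark the indices independently, each with probability $2p$, where $p=p(\sigma,v_b)$, so that a marked $X_i$ is conditionally uniform on such an interval, determined by $(b_i,\omega_i)$. Colour each index red or blue by an independent fair coin. Let $S$ be the set of marked red indices. It contains each index independently with probability $p$.

**Leverage.** Let $A_i$ be the columns of $A$. For $E\subset\{1,\dots,d\}$ put
$$\Sigma_E=\Delta I+\sum_{i\in E}A_iA_i^\top,\qquad \ell_i(E)=A_i^\top\Sigma_E^{-1}A_i,\qquad\mathcal L(E)=\sum_{i=1}^d\min(1,\ell_i(E)).$$
We bound $\mathbb E\mathcal L(S)$ as in Cohen et al. (2015). The Sherman–Morrison formula gives $\min(1,\ell_i(S))\le2\ell_i(S\cup\{i\})$. Also
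$$p\sum_i\mathbb E\,\ell_i(S\cup\{i\})=\mathbb E\sum_{i\in S}\ell_i(S)\le n .$$
So $\mathcal L(S)\le4n/p$ with probability at least $1/2$.

Apply McDiarmid's inequality to the Hamming distance from $S$ to this event, and recall that $\mathcal L$ is decreasing. With probability $1-e^{-cd}$ there is a set $S'\supset S$, chosen as a function of $S$, with
$$\mathcal L(S')\le4n/p,\qquad|S'\setminus S|\le n/\log(1+1/\Delta).$$
Since $|A_i|\le1$, we get $\det\Sigma_{S'}\le e^n\det\Sigma_S$.

Call a blue index *heavy* if $\ell_i(S')>1$, and let $B$ be the set of the other blue indices. There are at most $4n/p$ heavy indices. Using $\log\det(I+Q)\le{\rm Tr}\,Q$ for $Q\succeq0$,
$$\det\Sigma_{S\cup B}\le\det\Sigma_{S'}\cdot\exp\sum_{i\in B}\ell_i(S')\le e^{Cn}\det\Sigma_S.\tag{13}$$

**Change of measure.** Given $b$, $\omega$, the colours and $S$, the blue entries of $\zeta$ are standard Gaussian. The heavy ones have squared norm at most $Cn$ with probability $1-e^{-n}$.

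Condition further on all $\zeta_i$ with $i\notin S\cup B$. Up to a known shift, the data are now
$$y'=A_BX_B+A_S\bar X_S+\sqrt\Delta\,\xi,$$
where $\bar X_S$ has independent centred uniform entries. The matrix $\Sigma_S^{-1/2}[A_S,\sqrt\Delta\,I]$ has orthonormal rows. So given $\zeta_B$, the density of $y'$ is at most $C^n(\det\Sigma_S)^{-1/2}$.

Likewise, $\Sigma_{S\cup B}^{-1/2}y'$ is an $n$-dimensional projection of a vector with independent centred subgaussian entries. Its squared norm is at most $Cn$ with probability $1-e^{-n}$. This confines $y'$ to an ellipsoid of volume at most $C^n(\det\Sigma_{S\cup B})^{1/2}$.

By (13), on this ellipsoid the law of $(\zeta_B,y')$ is at most $e^{C_1n}$ times the law under which $y'$ is uniform and independent of $\zeta_B$. Under that law, $|P\zeta_B|^2$ is dominated by a chi-square variable with $n$ degrees of freedom. For large $C$ it exceeds $Cn$ with probability at most $e^{-(C_1+1)n}$.

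This bounds the projection of the blue part of $\zeta$. The red part obeys the same bound by symmetry of the colours. ∎

### 4.2 Proof of Theorem 2

Put $D=L$ in (S1) and (S2). In (S3), put $D=L+1$ and $W^D=\sqrt d\,A$. The given chain has length $D-1$. Choose $\bar\alpha$ below its rate and above $C_0\alpha$, or above $\alpha$ in (S3). Constants may now depend on the model, on the chain, and on $\Delta$ and $\varepsilon$. Only $\delta$ may depend on the parameter $\tau$ of Step 2.

**Step 1: a strict barrier.** There are positive numbers $\bar v_l,\bar s_l$ with $v_0-\varepsilon<\bar v_0<1/(1+\bar s_0)$ and
$$\bar v_l<M(\bar v_{l-1},\bar s_l),\quad \rho_lJ(\bar v_{l-1},\bar s_l)<\rho_{l-1}\bar s_{l-1}\quad(1\le l<D),\qquad\bar\alpha<\rho_{D-1}\bar s_{D-1}\bar v_{D-1}.\tag{14}$$
To find them, lower $(v_{D-1},s_{D-1})$ slightly. By Lemma 5, both inequalities of index $D-1$ become strict. By continuity they survive a small enough lowering of $(v_{D-2},s_{D-2})$. Continue down to layer $0$.

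**Step 2: smoothing the network.** Fix $\tau\in(0,1)$. Set $g^0=\tilde x^0=z$ and
$$e^{l-1}=\sqrt{1-\tau}\,\frac{\tilde x^{l-1}}{|\tilde x^{l-1}|},\qquad g^l=W^le^{l-1}+\sqrt{1-|e^{l-1}|^2}\;\xi^l,\qquad\tilde x^l=\sigma(g^l+b^l).$$
Here the $\xi^l$ are fresh standard Gaussian vectors, and $e^{l-1}=0$ if $\tilde x^{l-1}=0$. In the smoothed model $\tilde{\mathbb P}$, the data are computed from $\tilde x^L$ in (S1) and (S2), and equal $g^D+\sqrt\Delta\,\xi$ in (S3).

The vectors $g^0,\dots,g^D$ are independent standard Gaussians, independent of the biases. Given these vectors, the biases and $y$, the matrices $W^l$ are independent and Gaussian. Each has mean $g^l(e^{l-1})^\top$ and independent rows of covariance $I-e^{l-1}(e^{l-1})^\top$.

With probability tending to one, $\|W^l\|\le C\sqrt d$ and $|\tilde x^l|^2/k_l\to1$. By induction on $l$, the vectors to which $\sqrt\Delta\,\xi$ is added in the two models are then within $C\sqrt{\tau d}$ of each other. Let $\mathcal E$ be the event $\cos^2(\hat z,z)>1-\bar v_0$. Cauchy–Schwarz in $\xi$, followed by Jensen's inequality, gives
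$$\mathbb P(\mathcal E)\le o(1)+e^{C\tau d}\,\tilde{\mathbb P}(\mathcal E)^{1/2}.$$
It suffices to prove $\tilde{\mathbb P}(\mathcal E)\le e^{-cd}$ with $c$ independent of $\tau$, and then to take $\tau$ small.

**Step 3: the law of the answers.** Fix the internal randomness of the algorithm, and count $\hat z$ as a last right query to $W^1$. By padding and Gram–Schmidt, we may assume that it cycles $T\le\delta d+1$ times through the $2D$ types of query, and that queries of the same type are orthonormal.

Consider one matrix $W=W^l$, and write $g=g^l$ and $e=e^{l-1}$. Let $U$ and $V$ be the spans of its right and left queries so far. To each right query $\mathbf u_i$ we attach the number $\pi_i=\langle\mathbf u_i,e\rangle$ and a *completed answer* $\phi_i$, defined below. Put
$$v=1-\sum_i\pi_i^2\ \ge\tau,\qquad\omega=\sum_i\pi_i\phi_i,\qquad m=\frac{g-\omega}v,\qquad e_\perp=P_U^\perp e .$$

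Condition on all the $g^j$, the biases, $y$ and the completed answers so far. We claim that the unexplored blocks $P_V^\perp WP_U^\perp$ of the different matrices are independent, and that each has the law of
$$P_V^\perp\big[\,m\,e_\perp^\top+Z\,(P_U^\perp-e_\perp e_\perp^\top/v)^{1/2}\big],\tag{15}$$
with $Z$ a standard Gaussian matrix. This holds at the start by Step 2.

For a new right query $\mathbf u$, the part $P_VW\mathbf u$ is known from earlier answers. For a new left query $\mathbf w$, so is $P_UW^\top\mathbf w$. We complete the unknown part by adding an independent Gaussian component in $V$, respectively in $U$. By (15), this can be done so that the completed answers have the conditional laws
$$\phi\sim\mathcal N\Big(\pi m,\ \frac{v'}vI\Big),\qquad\psi\sim\mathcal N\Big(\theta\,\tilde x^{l-1},\ I-\frac{e_\perp e_\perp^\top}v\Big).\tag{16}$$
Here $\pi=\langle\mathbf u,e\rangle$, $v'=v-\pi^2$, and $\theta=\langle\mathbf w,m\rangle|e|/|\tilde x^{l-1}|$, with $\theta=0$ if $e=0$.

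A left query reveals one row in a suitable basis, and leaves the law of the others unchanged. After a right query, Gaussian conditioning changes the mean to $P_V^\perp(vm-\pi\phi)e_\perp'^\top/v'$ and the row covariance to $P_{U'}^\perp-e'_\perp e_\perp'^\top/v'$, where primes denote updated quantities. This proves (15) by induction. The true answers, and hence the next query, are functions of the biases, $y$ and the completed answers.

Let $\pi^l$ and $\theta^l$ be the vectors of coefficients attached to $W^l$. Let $\Phi^l$ and $\Psi^l$ be the matrices whose columns are its completed answers. Call a time *safe* if
$$1-|\pi^l|^2\ge\bar v_{l-1}\quad\text{and}\quad|\theta^l|^2\le\bar s_{l-1}\qquad(1\le l\le D).\tag{17}$$
Time $0$ is safe, and every time before a safe time is safe.

**Step 4: a regularity event.** Write (16) as $\phi_j=\pi_jm+\sqrt{v'/v}\,\gamma_j$ and $\psi_j=\theta_j\tilde x^{l-1}+\Sigma_j^{1/2}\gamma_j'$, where $\Sigma_j$ is the covariance of $\psi_j$. The innovations $\gamma_j,\gamma_j'$ are independent standard Gaussian vectors. A right query changes $m$ by
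$$m'-m=-\frac{\pi_j}{\sqrt{vv'}}\,\gamma_j,\qquad\text{and}\qquad\frac{\pi_j^2}{vv'}=\frac1{v'}-\frac1v.\tag{18}$$
Up to a safe time, the squares of these coefficients therefore sum to at most $1/\bar v_{l-1}$.

Let $G^l$ be the $T\times T$ matrix with entry $\langle\mathbf w_i,\gamma_j\rangle$ if $\mathbf w_i$ is queried before $\mathbf u_j$, and $0$ otherwise. The $\mathbf w_i$ are orthonormal and the schedule is fixed, so its nonzero entries are independent standard Gaussians.

Fix a small $\varepsilon_1>0$, and then $\varepsilon_2$ much smaller. For small $\delta$, standard Gaussian bounds give an event $\mathcal G$ of probability at least $1-e^{-cd}$ on which, for every layer:

- $\|G^l\|\le\varepsilon_2\sqrt d$ and $\big||\tilde x^{l-1}|-\sqrt{\rho_{l-1}d}\big|\le\varepsilon_2\sqrt d$;
- $g^l$ and the matrices of innovations have norm at most $C\sqrt d$;
- $\sum_j|\Sigma_j^{1/2}\gamma'_j-\gamma'_j|^2\le d$.

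The last bound holds because $\Sigma_j$ differs from $I$ in a single direction, which is fixed before $\gamma_j'$ is drawn. On $\mathcal G$ and at safe times, (18) gives $|m|\le C\sqrt d$, and hence $\|\Phi^l\|,\|\Psi^l\|\le C\sqrt d$.

**Step 5: decoupling the layers.** Fix a time $t$. For *deterministic* coefficients $(\pi,\theta)$ satisfying (17), define a law $\mathbb Q_{\pi,\theta}$ as follows. The biases and $g^0$ are drawn as before, and $\Phi^l$ is a standard Gaussian matrix. Independently across layers,
$$g^l\sim\mathcal N\big(\Phi^l\pi^l,(1-|\pi^l|^2)I\big),\qquad\Psi^l=\tilde x^{l-1}(\theta^l)^\top+\text{standard Gaussian noise}.$$
Finally, $y$ is drawn from $g^D$ as under $\tilde{\mathbb P}$.

Let $P^l_{\rm R}$ and $P^l_{\rm L}$ project on the spans of the right and left queries to $W^l$ among the first $t+1$ queries. They are determined by the data at time $t$. Consider the inequalities
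$$|P^l_{\rm R}\,\tilde x^{l-1}|^2\le(1-\bar v_{l-1})\,|\tilde x^{l-1}|^2,\qquad|P^l_{\rm L}\,m^l|\le\big(\sqrt{\rho_{l-1}\bar s_{l-1}}-\varepsilon_1\big)\sqrt d\qquad(1\le l\le D),\tag{19}$$
where $m^l=(g^l-\Phi^l\pi^l)/(1-|\pi^l|^2)$.

Under $\mathbb Q_{\pi,\theta}$ and for $0<l<D$, the statistic $(b^l,\Phi^l\pi^l,\Psi^{l+1}\theta^{l+1})$ is sufficient for $g^l$. Entry by entry, it is the scalar channel of Section 1.2 with $v\ge\bar v_{l-1}$ and $s\le\bar s_l$. For $l=0$, we observe $z$ in Gaussian noise with $s\le\bar s_0$. We apply Lemma 7 to $\tilde x^l$ and $m^l$ in these layers.

In layer $D$ we have $|P^D_{\rm L}m^D|^2\le\bar\alpha d/\bar v_{D-1}$, except with exponentially small probability. This follows from Lemma 8 in (S1) and (S2), and from a chi-square bound on $|m^D|^2$ in (S3).

By Lemma 5 and the strict inequalities (14), the bounds (19) hold with $2\varepsilon_1$ in place of $\varepsilon_1$, with $\mathbb Q_{\pi,\theta}$-probability at least $1-e^{-c_0d}$. The constant $c_0$ is uniform over (17).

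We now transfer this to $\tilde{\mathbb P}$. Under $\mathbb Q_{\pi,\theta}$, the successive conditional laws of the $\phi_j$ given $g$ are exactly those in (16). The covariance of $\psi$ in (16) is at most $I$, and its determinant is $(1-|e|^2)/v\ge\tau$. So the joint density under $\tilde{\mathbb P}$ is pointwise at most $\tau^{-DT/2}$ times the density of $\mathbb Q_{\pi,\theta}$, evaluated at the realized coefficients.

The set (17) is a product of balls of total dimension at most $2DT$. Under the norm bounds of Step 4, the log-density of $\mathbb Q_{\pi,\theta}$ is $Cd$-Lipschitz in $(\pi,\theta)$ on this set, and $m^l$ is $C\sqrt d$-Lipschitz. Replace the realized coefficients by the nearest point of an $\eta$-net, with $C\eta\le\varepsilon_1$, and sum over the net:
$$\tilde{\mathbb P}\big(\mathcal G,\ t\text{ is safe},\ (19)\text{ fails}\big)\le\tau^{-DT/2}\,(C/\eta)^{2DT}\,e^{C\eta d}\,e^{-c_0d}.$$
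Taking $\eta$ small, and then $\delta$ small, makes this at most $e^{-c_0d/2}$.

**Step 6: induction on time.** Suppose that $\mathcal G$ holds, that $t$ is safe and that (19) holds. We show that $t+1$ is safe. After a right query to $W^l$, the first inequality in (19) gives $1-|\pi^l|^2\ge\bar v_{l-1}$.

After a left query, let $m_i$ be the value of $m$ when $\mathbf w_i$ was asked. By (18), the vector $(\langle\mathbf w_i,m_i-m^l\rangle)_i$ is $G^l$ applied to a vector of norm at most $\bar v_{l-1}^{-1/2}$. Therefore
$$|\theta^l|\le\frac{|P^l_{\rm L}\,m^l|+\varepsilon_2\sqrt{d/\bar v_{l-1}}}{|\tilde x^{l-1}|}\le\sqrt{\bar s_{l-1}},$$
by (19) and the choice of $\varepsilon_2$.

A union bound over the $2DT$ times shows that, with $\tilde{\mathbb P}$-probability at least $1-e^{-cd}$, all times are safe and (19) always holds. Since $\hat z$ lies in the span of the right queries to $W^1$, the first inequality in (19) with $l=1$ excludes $\mathcal E$. ∎

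*Proof of Corollary 3.* Apply Theorem 2, with $\varepsilon/2$, to the chain given by (8) or (12), with length $L-1$ and with $\varepsilon/2$ in place of $\varepsilon$. ∎

## Conclusion and perspectives

At constant width, the vanishing of $\alpha_{\rm alg}$ with $\rho$ that Aubin (2020) observed for ReLU holds uniformly in the depth, but only at the rate $\sqrt\rho$. This is polynomially worse than the rate $\rho\log(1/\rho)$ for sparse signals. With expanding critical layers, or in the chaotic phase, it does not hold uniformly in the depth at all.

The independence of the sensing matrix from the weights cannot be dropped. Take $A$ proportional to $Q_L^\top$, where $Q_l=d^{-l/2}W^l\cdots W^1$; this product also appears in Joshi et al. (2021). Given the earlier layers, $Q_l^\top x^l/\sqrt{k_l}$ has total variance $O(\rho)$. By Gaussian integration by parts, its mean is $(\mathbb E\sigma'+o(1))\,Q_{l-1}^\top x^{l-1}/\sqrt{k_{l-1}}$. So for fixed $L$ and $\Delta$ and small $\rho$, these $k$ measurements are themselves almost parallel to $z$.

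Our lower bounds concern the latent vector, and they do not cover algorithms that read all the weights. Whether a polynomial-time algorithm of that kind can beat $\sqrt{kd}$ remains open. So does the number of weight-dependent measurements needed when $L$ is of order $\rho^{-1/2}$.
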